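# An optimal test for shared latent factors in sparse tensor recommender systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** A tensor recommender system can model dependency between two pairwise interactions by letting them share latent factors. Zhang, Yuan and Qu (2022) asked how to test such a dependency, including for higher-order tensors. We construct a test for binary and ordinal tensors of any fixed order, and prove that it is asymptotically minimax with the exact constant. We assume a proportional odds model with bounded, well-conditioned factors of fixed rank, a gap between shared and unshared factors, and unknown sampling probabilities within a known constant factor of uniform. Let $N$ be the number of ratings, $n$ the largest mode size and $n_2\to\infty$ the number of items. If $N/(n\log n)\to\infty$, the statistic is asymptotically standard normal when $r$ item factors are shared. At information-weighted squared distance $\Lambda$ from this hypothesis, the power at level $\eta$ is $\Phi(N\Lambda/\sqrt{2rn_2}-q_\eta)+o(1)$. No test has larger worst-case power asymptotically, even if it is given the sampling probabilities and the null parameter. The test runs in polynomial time and does not estimate the sampling probabilities of the cells.

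**MSC2020 subject classifications:** Primary 62H15, 62H25; secondary 62C20.

**Keywords and phrases:** Context-aware recommender system, incidental parameters, minimax testing, shared latent factor, Wilks phenomenon.

## 1. Introduction

A context-aware recommender system predicts how a user will rate an item in a given situation [1]. The ratings form a tensor in which almost every entry is missing. Pairwise interaction tensor factorization (PITF) [21] writes this tensor as a sum of low-rank interactions between two modes at a time, each with its own latent factors. Such a tensor can be completed from a nearly linear number of entries [8].

Zhang, Yuan and Qu [26] argued that these interactions are related in practice. The features of a brewery that attract a user also determine which beer styles it makes well. Their tensor factorization with dependency (TFD) therefore uses the same item factor in the user-item and item-context interactions, and they also discuss a weak dependency in which only a few factors are shared. They leave open the extension to higher-order tensors and the construction of a test for the dependency between two given interactions.

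The difficulty is that the hypothesis constrains every item, while each item and each user has few ratings. A count of orders shows the obstacle. With $N$ ratings and modes of size $n$, a fitted factor has squared error of order $n/N$, but the departures to be detected have squared size $\sqrt n/N$. Removing the leading bias leaves terms of order $(n/N)^2$, which are negligible only if $N\gg n^{3/2}$. This is the scale in Portnoy's theory of likelihood ratio tests [20], and an instance of the incidental parameter problem [19]. Any correction of fixed order similarly needs a power of $n$ ratings per user. For comparison, the beer data in [26] have about 45 ratings for each of 33,388 users.

The closest existing tests concern factors common to several data matrices. Andreou et al. [2] test the number of common factors through canonical correlations, and Kim and Jung [15] test the alignment of singular vectors. Both use linear models in which the matrices are observed separately. Here the interactions are added together, passed through a nonlinear link, and sampled sparsely. Inference for sparse low-rank arrays has been developed for entries and other low-complexity functionals [9, 18, 25]. For nonlinear models, first-order bias corrections are available for dense networks [7], and corrections of any fixed order are constructed in [4]. To our knowledge, none of these methods gives a test of factor sharing in the sparse regime.

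In this paper we give such a test and determine the best possible power. We assume bounded, well-conditioned factors of fixed rank, a gap between shared and unshared factors, and sampling probabilities comparable to uniform. The test has three main properties.

First, it is valid as soon as $N\gg n\log n$ and the number of items grows, whatever the relative sizes of the modes. Its null limit is free of nuisance parameters, as in the Wilks phenomenon [11].

Second, its power is minimax with the exact constant. An oracle who knows the null parameter and the sampling probabilities does no better asymptotically. In particular, the unknown factors of users and contexts cost nothing.

Third, apart from their upper and lower bounds, the sampling probabilities are arbitrary. They may depend on the latent factors, and there may be far more of them than there are ratings.

In addition, the same construction tests the opposite hypothesis, that the two interactions have independent item factors.

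Our statistic expands a functional around a pilot estimator and estimates each term from independent subsamples. This idea comes from [16, 22, 27], and Chang and Kuchibhotla [6] use it with an order that grows logarithmically. Their bounds rely on smoothness in a norm in which the sampling noise is small. We instead bound the covariance of every term directly, in a way that preserves the degeneracy of the functional under the null. To handle unknown sampling probabilities, we resum the expansion with a disc-to-strip map, a device from [3]. A related use of polynomials to invert an unknown covariance appears in [17].

Section 2 sets up the model. Section 3 defines the hypotheses and the statistic, and Section 4 explains how to compute it. Section 5 states the results and Section 6 discusses their limits. The proofs are in the Appendix.

## 2. Background and notation

Consider a tensor of order $d\ge3$ with mode sizes $n_1,\dots,n_d$, and put $n=\max_s n_s$. Modes 1, 2 and 3 are users, items and a context. We observe $N$ independent pairs $o=(e,Y)$ with common law $P$. The cell $e=(i_1,\dots,i_d)$ has unknown distribution $\pi$, and $Y\in\{1,\dots,L\}$ is its rating.

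Let $E$ be a graph on the modes that contains $\{1,2\}$ and $\{2,3\}$. With $f$ the logistic function, the model is

$$
\mathbb P(Y\le l\mid e)=f(\alpha_l-\theta_e),\qquad 
\theta_e=\sum_{s=1}^d\mu_s(i_s)+\sum_{\{s,t\}\in E}u_{st}(i_s)^\top u_{ts}(i_t), \tag{1}
$$

for $1\le l<L$. Binary ratings correspond to $L=2$.

We write $\operatorname{av}$ for the average over the indices of one mode, and $\mathbb E_e$ for the uniform average over cells. The Euclidean or Frobenius norm is $|\cdot|$, and $\|u\|^2=\operatorname{av}|u|^2$. All $\mu_s$ and $u_{st}$ have average zero. This is no restriction, because averages can be moved into the main effects and cutpoints. Replacing $(u_{st},u_{ts})$ by $(Gu_{st},G^{-\top}u_{ts})$ for an invertible $G$ leaves $P$ unchanged. We call each parameter obtained in this way a *representation* of $P$.

Collect the parameters in a vector $\beta$, whose block $\beta_{s,i}$ consists of $\mu_s(i)$ and all $u_{st}(i)$. The cutpoints form the only block of an extra mode $0$, with $n_0=1$. For a vector $x$ of this shape, $x_e\in\mathbb C^q$ is the concatenation of the $d+1$ blocks used by cell $e$. Set

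$$
\langle x,x'\rangle=\mathbb E_e\,x_e^\top x'_e,\quad \|x\|^2=\mathbb E_e|x_e|^2,\quad \|x\|_1=\mathbb E_e|x_e|,\quad \|x\|_\infty=\max_e|x_e|.
$$

For a complex measure $Q$ on the pairs $(e,y)$ and a function $g(e,y)\in\mathbb C^q$, define the vector $Q[g]$ by

$$
\langle Q[g],x\rangle=\int g(e,y)^\top x_e\,dQ\quad\text{for all }x.
$$

Its $(s,i)$ block is $n_s$ times the integral of the $s$-th block of $g$ over $\{i_s=i\}$.

Finally, $p_\beta(y\mid e)$ is the rating distribution, $\dot\ell(\beta_e,y)$ is its score with respect to $\beta_e$, and $J(\beta_e)$ is its Fisher information. Their item blocks are $\dot\ell_2$ and $J_{22}$.

## 3. General methodology

### 3.1. Dependency as a hypothesis

Let $b=u_{21}\in\mathbb R^R$ and $b'=u_{23}\in\mathbb R^{R'}$ be the item factors of the two interactions. PITF leaves them unrestricted, whereas TFD sets $b=b'$.

A representation is *canonical* if $\operatorname{av}(bb^\top)=I$, $\operatorname{av}(b'b'^\top)=I$, and $\operatorname{av}(bb'^\top)$ is diagonal with entries $\rho_1\ge\rho_2\ge\dots\ge0$. These canonical correlations depend only on $P$. For $1\le r\le\min(R,R')$, the two interactions share $r$ factors exactly when

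$$
H_r:\quad \Delta_r:=\sum_{l=1}^r(1-\rho_l^2)=0 .
$$

A TFD model satisfies $H_r$ with $r=R=R'$. Smaller values of $r$ describe weak dependency.

Split $b=(b_1,b_2)$ and $b'=(b_1',b_2')$, where $b_1$ and $b_1'$ are the first $r$ coordinates. Let $B$ be the matrix with $B\beta_{2,j}=b_1(j)-b_1'(j)$. The information about item $j$ and about this contrast is given by

$$
D_j=n_2\sum_{e:\,i_2=j}\pi(e)J_{22}(\beta_e),\qquad W_j=(BD_j^{-1}B^\top)^{-1}.
$$

We measure the departure from $H_r$ by

$$
\Lambda=\frac1{n_2}\sum_{j=1}^{n_2}(B\beta_{2,j})^\top W_j\,(B\beta_{2,j}), \tag{2}
$$

evaluated in a canonical representation (any fixed one, if there are several). Under Assumption 1 below, the eigenvalues of $W_j$ are bounded above and away from zero, so $\Lambda\asymp\Delta_r$.

### 3.2. An estimating equation

Section 4 constructs a centered pilot estimator $\beta^0$ and estimates $\hat W_j$ from a vanishing fraction of the data. We use the pilot to choose a representation in which $H_r$ is a linear constraint.

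For each interaction, call one of its two factors the *anchor*. The anchors are $b$ and $b'$ for the tested interactions, and $u_{st}$ with $s<t$ for the others. Normalize the pilot so that each anchor has identity covariance and $(b^0,b'^0)$ is canonical. Then divide each coordinate of $b_1'^0$ by its canonical correlation, adjusting the partner factor accordingly. With $v^0=(b_1^0,b_2^0,b_2'^0)$, this gives

$$
\operatorname{av}\{(b_1^0-b_1'^0)v^{0\top}\}=0. \tag{3}
$$

Let $\Gamma\beta$ be the following list of linear functions of $\beta$:

- the averages of all main effects and factors;
- $\operatorname{av}(uu^{0\top})$ for each anchor $u$ other than $b$ and $b'$;
- $\operatorname{av}(b_1b_1^{0\top})$, $\operatorname{av}\{(b_1-b_1')v^{0\top}\}$, $\operatorname{av}(b_2b^{0\top})$ and $\operatorname{av}(b_2'b'^{0\top})$.

Write $\Gamma^\top$ for the adjoint with respect to $\langle\cdot,\cdot\rangle$, and consider

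$$
F(\beta,Q):=Q[\dot\ell(\beta_e,y)]-\Gamma^\top\Gamma(\beta-\beta^0)=0. \tag{4}
$$

Let $Q_0$ be the law with uniform cells and rating distribution $p_{\beta^0}$. Then $F(\beta^0,Q_0)=0$, and (4) defines an analytic function $\beta(Q)$ near $Q_0$. Our target is

$$
\Psi(Q)=\langle\beta(Q),\mathcal A\beta(Q)\rangle,\qquad (\mathcal Ax)_{2,j}=B^\top\hat W_jBx_{2,j}, \tag{5}
$$

where $\mathcal A$ is zero on the other modes. We will show that $\Psi$ continues analytically to $P$, and that $\Psi(P)=(1+o(1))\Lambda$ near the null.

### 3.3. The test statistic

The Taylor series of $\Psi$ at $Q_0$ need not converge at $P$, because $\pi$ is not close to uniform. We therefore attach weights to its terms. Let $\kappa$ be the constant in Assumption 1, and set

$$
\gamma=\frac1{4\kappa^2},\qquad \varphi(\zeta)=-\gamma\log\bigl[1-\{1-\exp(-1-1/\gamma)\}\zeta\bigr].
$$

Let $\tau\in(0,1)$ solve $\varphi(\tau)=1$. Writing $[\zeta^j]$ for a Taylor coefficient at zero, define

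$$
m=\left\lceil\frac{2\log N}{\log(1/\tau)}\right\rceil,\qquad w_k=\sum_{j=0}^m\tau^j[\zeta^j]\,\varphi(\zeta)^k .
$$

Divide the observations not used by the pilot into $m$ groups of equal size $M$, discarding fewer than $m$ of them. Let $\hat P_1,\dots,\hat P_m$ be their empirical measures. With $\partial^k$ the $k$-th derivative in $Q$, define

$$
\hat\Psi=\sum_{S\subseteq\{1,\dots,m\}}w_{|S|}\frac{(m-|S|)!}{m!}\,\partial^{|S|}\Psi(Q_0)\bigl[\hat P_\nu-Q_0:\nu\in S\bigr],
\qquad Z=\frac{N\hat\Psi}{\sqrt{2rn_2}}. \tag{6}
$$

The test rejects $H_r$ if $Z>q_\eta$, where $q_\eta=\Phi^{-1}(1-\eta)$ and $\Phi$ is the standard normal distribution function.

## 4. Computation

Put $N_0=\lceil(Nn\log n)^{1/2}\rceil$ and $\varepsilon_N=(n\log n/N)^{1/9}$. The pilot uses three subsamples of size $N_0$. It combines a max-norm fit [5, 23] with a blockwise refit, as in [10].

The loss below is the sum over $l<L$ of the logistic losses of $1\{Y\le l\}$ at $\alpha_l-\theta_e$. The max-norm of a matrix $U$ is the minimum of $\max_i|u(i)|\max_{i'}|u'(i')|$ over all factorizations $U_{ii'}=u(i)^\top u'(i')$.

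**Algorithm 1** (Test of shared factors)

1. *(Convex fit)* On the first subsample, minimize the loss over cutpoints and centered main effects bounded by $\kappa$, and doubly centered interaction matrices $U_{st}$ of max-norm at most $\kappa^2$.
2. *(Factorization)* For each interaction, take as anchor $u$ the leading singular vectors of the fitted matrix on the anchor's side, scaled so that $\operatorname{av}(uu^\top)=I$. Take as partner $u'(i')=\operatorname{av}\{\hat U(\cdot,i')u(\cdot)\}$. Project every factor vector onto the ball of radius $\kappa^2$.
3. *(Refit)* On the second subsample, minimize the loss separately over each block $\beta_{s,i}$ with $s\ge1$. Keep the other modes at their values from Steps 1 and 2, and restrict the main effect and each factor to length at most $\kappa^2$. Center the results.
4. *(Screening)* Compute $\hat\Delta_r$ from these factors. If $\hat\Delta_r>\varepsilon_N$, set $Z=\infty$ and stop. Otherwise normalize as in Section 3.2 to obtain $\beta^0$.
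5. *(Weights)* Let $\hat D_j$ be $n_2/N_0$ times the sum of $J_{22}(\beta^0_e)$ over the ratings of item $j$ in the third subsample. Set $\hat W_j=(B\hat D_j^{-1}B^\top)^{-1}$.
6. *(Statistic)* Compute $Z$ from (6). If any step is undefined, set $Z=\infty$.

Steps 1 and 3 are convex programs, and accuracy $1/N$ suffices. For Step 6, work in the algebra $\mathbb R[t_1,\dots,t_m]/(t_1^2,\dots,t_m^2)$, which has dimension $2^m=N^{O(1)}$. Let $\mathcal J_0=-\partial_\beta F(\beta^0,Q_0)$. Starting from $\beta^0$, iterate

$$
\beta\leftarrow\beta+\mathcal J_0^{-1}F\Bigl(\beta,\;Q_0+\sum_\nu t_\nu(\hat P_\nu-Q_0)\Bigr).
$$

Each iteration makes one more degree in $t$ exact. After $m$ iterations, the derivatives in (6) are the coefficients of $\langle\beta,\mathcal A\beta\rangle$. The total number of arithmetic operations is polynomial in $N$, with an exponent depending on $d$ and $\kappa$.

## 5. Theory

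The order $d$, the number of levels $L$, the graph $E$, the ranks, $r$ and the constant $\kappa>1$ are fixed and known. All other quantities may vary along a sequence of problems in which

$$
n_2\to\infty,\qquad \frac N{n\log n}\to\infty. \tag{7}
$$

**Assumption 1.** *In some representation, $|\alpha_l|$, $|\mu_s(i)|$ and $|u_{st}(i)|$ are at most $\kappa$, $\alpha_{l+1}-\alpha_l\ge1/\kappa$, and $\operatorname{av}(u_{st}u_{st}^\top)\succeq I/\kappa$. Moreover, $1/\kappa\le\pi(e)\prod_sn_s\le\kappa$ for every cell $e$.*

**Assumption 2.** *If $r<\min(R,R')$, then $\rho_{r+1}\le1-1/\kappa$.*

Assumption 1 says that the factors are bounded and that none is negligible. It places no structure on $\pi$ beyond the two bounds. Assumption 2 separates the tested factors from the others, and is vacuous when testing the TFD model. Write

$$
\lambda_N=\frac{N\Lambda}{\sqrt{2rn_2}}.
$$

**Theorem 1.** *Suppose that (7) and Assumptions 1 and 2 hold. If $\lambda_N$ is bounded, then $Z-\lambda_N$ converges in distribution to $\mathcal N(0,1)$. Whether or not $\lambda_N$ is bounded, for each $\eta\in(0,1)$,*

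$$
\mathbb P(Z>q_\eta)-\Phi(\lambda_N-q_\eta)\to0 .
$$

Since the sequence of distributions is arbitrary, Theorem 1 holds uniformly over the class. The size of the test tends to $\eta$, and its power depends on the truth only through $\lambda_N$. The next result shows that this power cannot be improved.

**Theorem 2.** *Suppose that (7) holds. Let $P_0$ be any sequence of distributions satisfying $H_r$, and satisfying Assumptions 1 and 2 with a fixed $\kappa'<\kappa$ in place of $\kappa$. For $\lambda>0$, let $\mathcal P_\lambda$ consist of the distributions that satisfy Assumptions 1 and 2, have the same $\pi$ as $P_0$, and have $\lambda_N\ge\lambda$. Every sequence of tests whose rejection probability under $P_0$ is at most $\eta+o(1)$ satisfies*

$$
\limsup\ \inf_{P\in\mathcal P_\lambda}\mathbb P_P(\text{reject})\le\Phi(\lambda-q_\eta).
$$

The tests in Theorem 2 may depend on $P_0$ and have unlimited computing time. Theorem 1 attains the bound without knowing $P_0$. Since $\Lambda\asymp\Delta_r$, the minimax separation in $\Delta_r$ is of order $\sqrt{n_2}/N$, even when users greatly outnumber items.

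We next consider the hypothesis of no dependency. Run Algorithm 1 with $r=0$, omitting the screening and Step 5. Let $\hat K$ be the $R\times R'$ matrix obtained by applying the formula for $\hat\Psi$ to each entry of the quadratic form $\operatorname{av}(bb'^\top)$. Set $T=n_2|\hat K|^2$.

**Theorem 3.** *Under (7) and Assumption 1,*

$$
T^{1/2}=(1+o_P(1))\Bigl(n_2\sum_l\rho_l^2\Bigr)^{1/2}+o_P(1).
$$

*In particular, suppose that before centering, $\{b(j)\}$ and $\{b'(j)\}$ are independent i.i.d. samples from two fixed bounded distributions with nonsingular covariances. If (7) holds and Assumption 1 holds with probability tending to one, then $T$ converges in distribution to $\chi^2_{RR'}$.*

Thus $T$ behaves like the classical canonical correlation statistic computed from the unobserved item factors.

## 6. Discussion

For the model (1), under Assumptions 1 and 2, the dependency between two interactions can be tested optimally once the number of ratings exceeds $n\log n$ by a diverging factor. This is within about a logarithmic factor of the number of parameters.

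Several questions remain. We have not proved that the logarithm is necessary for testing. The ranks are fixed, the link is known, and the sampling probabilities must be comparable to uniform, which excludes structurally empty cells. Finally, the results are asymptotic and the exponent in the running time grows quickly with $\kappa$. We have not studied the numerical performance of the test, and a practical version would probably use a small number of correction terms.

## Appendix A: Proofs

The constants $c,C>0$ depend only on the fixed quantities and may change from line to line. A parameter is *regular* if it is centered and satisfies the parameter bounds of Assumption 1 with $C$ in place of $\kappa$. Canonical representations are regular, once the anchors of the untested interactions are chosen as in Assumption 1. The score $\dot\ell$ is analytic and bounded on a complex neighborhood of fixed radius around the values $\beta_e$ of regular parameters.

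### A.1. The pilot

**Lemma 1.** *Under (7) and Assumption 1, the following hold on an event of probability tending to one, with deterministic $o(\cdot)$ terms.*

*(a) $|\hat\Delta_r-\Delta_r|=o(\varepsilon_N)$.*

*(b) Suppose that $r=0$, or that Assumption 2 holds and $\Delta_r\to0$. Then $\beta^0$ is regular. The linear map that sends a family of matrices $G$, one per interaction, to the non-mean part of $\Gamma$ evaluated at the anchors $Gu^0$ has a bounded inverse. The truth has a regular representation $\beta^*$ with $\Gamma\beta^*=\Gamma\beta^0$ and $\|\beta^*-\beta^0\|_\infty\to0$.*

*(c) In case (b) with $r\ge1$, $\max_j|\hat W_j-W_j^*|\to0$, where $W^*_j$ is computed in the representation $\beta^*$.*

In (b) and (c), $\beta^0$ denotes the normalized pilot whether or not screening stops the algorithm.

*Proof.* Put $\epsilon=(n\log n/N_0)^{1/4}$, so that $\epsilon=o(\varepsilon_N)$.

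By Grothendieck's inequality, the unit max-norm ball lies in a constant multiple of the convex hull of the rank-one sign matrices [23]. There are at most $4^n$ such matrices. Hence the class in Step 1 has Rademacher complexity at most $C(n/N_0)^{1/2}$ for every $\pi$.

The truth is feasible, and the loss is Lipschitz, so symmetrization and contraction bound the expected excess risk by $C(n/N_0)^{1/2}$. Each logistic loss is correctly specified and strongly convex on bounded sets. Constants, centered main effects and doubly centered interactions are orthogonal under $\mathbb E_e$. The lower bound on $\pi$ therefore gives

$$
|\hat\alpha-\alpha|^2+\sum_s\|\hat\mu_s-\mu_s\|^2+\sum_{\{s,t\}\in E}\mathbb E_e(\hat U_{st}-U_{st})^2=O_P(\epsilon^2).
$$

The nonzero singular values of $U_{st}/\sqrt{n_sn_t}$ are at least $1/\kappa$. By Wedin's theorem [24], the factors in Step 2 are within $O_P(\epsilon)$ in $\|\cdot\|$ of a representation whose anchors have identity covariance. Its factors have length at most $\kappa^2$, so the projection does not increase the error.

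For Step 3, condition on the first subsample, and scale the loss of block $(s,i)$ by $n_s/N_0$. At the true block its expected gradient is $O_P(\epsilon)$, uniformly in the block. Indeed, the errors in the other modes enter only through their averages, by the upper bound on $\pi$. On the constraint set, its Hessian is at least $c$ times the correspondingly scaled empirical Gram matrix of the vectors $(1,(\hat u_{ts}(i_t))_t)$. The expectation of that Gram matrix is at least $cI$.

The scaled summands are bounded by $Cn$ and have variance at most $Cn$. Bernstein's inequality and a union bound show that all gradients and Gram matrices are within $O_P(\epsilon^2)$ of their expectations. Strong convexity gives an error $O_P(\epsilon)$ in $\|\cdot\|_\infty$, which centering preserves. Canonical correlations are Lipschitz functions of well-conditioned covariance matrices, so (a) follows.

In case (b), the normalization uses bounded matrices with bounded inverses. Hence $\beta^0$ is regular and is within $o(1)$ of a regular representation $\tilde\beta$ of the truth.

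The stated linear map is clearly boundedly invertible on the untested anchors and on $b_2,b_2'$. For the remaining coordinates, substitute

$$
b_1=G_1b_1^0+G_2b_2^0,\qquad b_1'=G_1'b_1'^0+G_2'b_2'^0,
$$

and let $K=\operatorname{av}(b_2^0b_2'^{0\top})$. The corresponding entries of $\Gamma$ are

$$
G_1,\qquad G_1-G_1',\qquad G_2-G_2'K^\top,\qquad G_2K-G_2'.
$$

By Assumption 2, the operator norm of $K$ is at most $1-c$. So this system has a bounded inverse too.

Replacing the anchors of $\beta^0$ by those of $\tilde\beta$ perturbs the linear map by $o(1)$. We can therefore solve $\Gamma\beta^*=\Gamma\beta^0$ by changing the representation $\tilde\beta$ with matrices $G=I+o(1)$. This proves (b).

Finally, the third subsample is independent of $\beta^0$ and $\beta^*$. The same Bernstein bound gives $\max_j|\hat D_j-D_j^*|\to0$. The matrices $D_j^*$ have eigenvalues in $[c,C]$, as shown in the proof of Lemma 2, and (c) follows. ∎

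In Sections A.2 and A.3 we condition on a pilot satisfying (b), and (c) if $r\ge1$.

### A.2. The estimating equation

Let $\mathcal Z$ be the set of complex numbers at distance less than $2\gamma$ from $[0,1]$. For $z\in\mathcal Z$, put

$$
Q_z=Q_0+z(P-Q_0).
$$

**Lemma 2.** *The function $\beta(Q)$ extends analytically to a neighborhood of $\{Q_z:z\in\mathcal Z\}$. It satisfies $\beta(P)=\beta^*$ and $\sup_z\|\beta(Q_z)-\beta^0\|_\infty\to0$. The operators $\mathcal I_z=-\partial_\beta F(\beta(Q_z),Q_z)$ satisfy $\|\mathcal I_z^{-1}x\|\le C\|x\|$. Moreover,*

$$
\|(\mathcal I_1^{-1}-\mathcal D^{-1})x\|_\infty\le C\|x\|_1, \tag{8}
$$

*where $\mathcal D$ is block diagonal with item blocks $D_j^*$.*

*Proof. Step 1: the information is nondegenerate.* We claim that for real $x$,

$$
\mathbb E_e\,x_e^\top J(\beta_e^0)x_e+|\Gamma x|^2\ge c\|x\|^2. \tag{9}
$$

Denote the components of $x$ by $\dot\alpha,\dot\mu,\dot u$, and the induced derivative of $\theta_e$ by $\dot\theta_e$. The Fisher information for $(\alpha_l-\theta_e)_{l<L}$ is uniformly positive definite. So the first term of (9) is at least $c\,\mathbb E_e\sum_l(\dot\alpha_l-\dot\theta_e)^2$.

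Suppose first that $\dot\mu$ and $\dot u$ are centered. By orthogonality, this expression controls $|\dot\alpha|^2$, each $\|\dot\mu_s\|^2$, and each interaction separately. For an interaction with anchor $u$ and partner $u'$, write $\dot u=Gu^0+h$ with $\operatorname{av}(hu^{0\top})=0$. Its contribution to $\dot\theta_e$ is

$$
h^\top u'^0+u^{0\top}(G^\top u'^0+\dot u').
$$

These two terms are orthogonal, so the mean square is at least $c(\|h\|^2+\|G^\top u'^0+\dot u'\|^2)$.

Thus the first term of (9) controls the squared distance from $x$ to the space of directions $(\dot u,\dot u')=(Gu^0,-G^\top u'^0)$. By Lemma 1(b), $\Gamma$ is bounded below on that space. Since $\Gamma$ is bounded, (9) follows for centered $x$. For general $x$, subtract the averages, which are entries of $\Gamma x$, and use the triangle inequality.

*Step 2: the inverse is bounded.* Let $\pi_z$ be the cell marginal of $Q_z$, and let $\bar Q_z=\pi_z\times p_{\beta^0}$. The choice of $\gamma$ gives

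$$
\operatorname{Re}\pi_z(e)\prod_sn_s\ge\frac1{2\kappa},\qquad |\pi_z(e)|\prod_sn_s\le C.
$$

We have $F(\beta^0,\bar Q_z)=0$. By the information identity, $\mathcal J_z=-\partial_\beta F(\beta^0,\bar Q_z)$ satisfies

$$
\operatorname{Re}\langle\bar x,\mathcal J_zx\rangle=\sum_e\operatorname{Re}\pi_z(e)\,\bar x_e^\top J(\beta^0_e)x_e+|\Gamma x|^2\ge c\|x\|^2 .
$$

So $\mathcal J_z^{-1}$ is bounded in $\|\cdot\|$.

Write $\mathcal J_z=\mathcal D_z+\mathcal K_z$, where $\mathcal D_z$ is the block diagonal part of the Fisher term. Each block of $\mathcal D_z$ is bounded and has real part at least $cI$. For mode $0$ this is immediate. For a block $(s,i)$, it holds because the constant $1$ and the partner factors from different modes are orthogonal and well-conditioned. The same argument applies to $D_j$ in any regular representation.

The rest of $\mathcal J_z$ only involves averages over other modes and the bounded functions defining $\Gamma$. Hence $\|\mathcal K_zx\|_\infty\le C\|x\|_1\le C\|x\|$. The identity

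$$
\mathcal J_z^{-1}=\mathcal D_z^{-1}-\mathcal D_z^{-1}\mathcal K_z\mathcal J_z^{-1}
$$

now shows that $\mathcal J_z^{-1}$ is also bounded in $\|\cdot\|_\infty$.

*Step 3: continuation.* Let $\|Q\|_{\rm d}=\max_{e,y}|Q(e,y)|\prod_sn_s$. The definition of $Q[g]$ gives

$$
\|Q[g]\|_\infty\le C\|Q\|_{\rm d}\max|g|,\qquad 
\|Q[g]\|^2\le C\|Q\|_{\rm d}^2\,\mathbb E_e\sum_y|g(e,y)|^2. \tag{10}
$$

Consider the map $\beta\mapsto\beta+\mathcal J_z^{-1}F(\beta,Q)$. It moves $\beta^0$ by at most $C\|Q-\bar Q_z\|_{\rm d}$ in $\|\cdot\|_\infty$. In both norms, its derivative is at most $C(\|\beta-\beta^0\|_\infty+\|Q-\bar Q_z\|_{\rm d})$.

It is therefore a contraction of a fixed small $\|\cdot\|_\infty$-ball around $\beta^0$ whenever $\|Q-\bar Q_z\|_{\rm d}<c$. The solution in this ball is unique and analytic in $Q$, and uniqueness makes the solutions for different $z$ agree.

Since $\|Q_z-\bar Q_z\|_{\rm d}\le C\|\beta^*-\beta^0\|_\infty\to0$, this covers every $Q_z$. It also gives $\beta(Q_z)-\beta^0\to0$, and $\mathcal I_z-\mathcal J_z\to0$ in both operator norms. As $F(\beta^*,P)=0$, uniqueness gives $\beta(P)=\beta^*$.

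Finally, $\mathcal I_1=\mathcal D+\mathcal K$ decomposes as in Step 2, with $\beta^*$ in the Fisher term. Then (8) follows from $\mathcal I_1^{-1}-\mathcal D^{-1}=-\mathcal I_1^{-1}\mathcal K\mathcal D^{-1}$. ∎

### A.3. The expansion of the estimator

Let $\xi_\nu=\hat P_\nu-P$. For nonempty $S\subseteq\{1,\dots,m\}$, put

$$
\beta_S=\partial^{|S|}\beta(Q_z)[\xi_\nu:\nu\in S].
$$

For a random vector $X$, define

$$
\|X\|_{\rm w}=\sqrt n\,\sup_{\|g\|\le1}\bigl(\mathbb E|\langle g,X\rangle|^2\bigr)^{1/2},
$$

where $g$ is nonrandom and complex. Each coordinate of $X$ equals $\langle g,X\rangle$ for some $g$ with $\|g\|^2\le n$. Hence

$$
\max_e\mathbb E|X_e|^2\le q\|X\|_{\rm w}^2. \tag{11}
$$

The next lemma is the central estimate. It works because the branches of each term use disjoint groups, so only second moments are needed.

**Lemma 3.** *Let $\delta=\sqrt{n/M}$. Uniformly in $z\in\mathcal Z$, if $|S|=k\ge1$, then $\|\beta_S\|_{\rm w}\le k!\,(C\delta)^k$.*

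*Proof.* Let $A_p(e,y)$ be the $p$-th Taylor coefficient of $\dot\ell(\cdot,y)$ at $\beta(Q_z)_e$, viewed as a symmetric $p$-linear map. By Cauchy's estimates, its norm is at most $C^{p+1}$.

Expand (4) at $Q_z+\sum_\nu t_\nu\xi_\nu$ and take the coefficient of $\prod_{\nu\in S}t_\nu$. This gives

$$
\mathcal I_z\beta_S=\sum_{p\ge2}\ \sum_{S_1,\dots,S_p}Q_z[A_p(\beta_{S_1},\dots,\beta_{S_p})]
+\sum_{\nu\in S}\sum_{p\ge0}\ \sum_{S_1,\dots,S_p}\xi_\nu[A_p(\beta_{S_1},\dots,\beta_{S_p})]. \tag{12}
$$

The inner sums run over ordered partitions into nonempty sets, of $S$ in the first term and of $S\setminus\{\nu\}$ in the second. The arguments of $A_p$ are evaluated at the cell $e$. Within each summand, all the random arguments are independent.

For independent $X_1,\dots,X_p,\xi_\nu$, we claim that

$$
\begin{aligned}
\|Q_z[A_p(X_1,\dots,X_p)]\|_{\rm w}&\le C^{p+1}\prod_a\|X_a\|_{\rm w}\qquad(p\ge1),\\
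\|\xi_\nu[A_p(X_1,\dots,X_p)]\|_{\rm w}&\le C^{p+1}\delta\prod_a\|X_a\|_{\rm w}\qquad(p\ge0).
\end{aligned} \tag{13}
$$

For the first bound, fix $g$ and write

$$
\langle g,Q_z[A_p(X_1,\dots,X_p)]\rangle=\langle Q_z[\tilde g],X_1\rangle,
\qquad |\tilde g(e,y)|\le C^{p+1}|g_e|\prod_{a\ge2}|X_{a,e}|.
$$

Given $X_2,\dots,X_p$, its second moment is at most $n^{-1}\|X_1\|_{\rm w}^2\|Q_z[\tilde g]\|^2$. Now apply (10), independence and (11).

For the second bound, condition on $X_1,\dots,X_p$. The pairing with $g$ is then a centered average of $M$ independent terms. Its variance is at most

$$
C^{2p+2}M^{-1}\,\mathbb E_e|g_e|^2\prod_a|X_{a,e}|^2 .
$$

Independence and (11) again finish the proof of (13).

Let $c(t)=\sum_{k\ge1}c_kt^k$ be the power series determined by

$$
c(t)=C_1\sum_{p\ge2}\{C_1c(t)\}^p+C_1t\sum_{p\ge0}\{C_1c(t)\}^p ,
$$

where $C_1$ is a large constant. A set of size $k$ has $k!/\prod_ak_a!$ ordered partitions with part sizes $k_1,\dots,k_p$. Induction using (12), (13) and Lemma 2 therefore gives $\|\beta_S\|_{\rm w}\le k!\,c_k\delta^k$. By the analytic implicit function theorem, $c(t)$ has a positive radius of convergence. Hence $c_k\le C^k$. ∎

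Let $\phi(o)=\mathcal I_1^{-1}\delta_o[\dot\ell(\beta^*_e,y)]$, where $\delta_o$ is the point mass at $o$. Let $U$ be the average of

$$
H(o,o')=\langle\phi(o),\mathcal A\phi(o')\rangle
$$

over all pairs of observations in different groups.

**Proposition 1.** *Let $\mathcal A$ be any real symmetric operator determined by the pilot, with norm at most $C$ and rank at most $Cn_2$. Then*

$$
\hat\Psi=\langle\beta^*,\mathcal A\beta^*\rangle+U+\mathrm{Rem},
$$

*where $\mathbb EU^2\le Cn_2/N^2$ and*

$$
\mathbb E\,\mathrm{Rem}^2\le C\left(\frac{\|\mathcal A\beta^*\|^2}N+\frac{n_2n}{N^3}+\frac1{N^4}\right).
$$

*Proof. Step 1: resummation.* On the closed unit disc, $\operatorname{Re}\varphi\in[-\gamma\log2,1+\gamma]$ and $|\operatorname{Im}\varphi|\le\gamma\pi/2$, where $\pi$ here is the usual constant. So $\varphi$ maps that disc into $\mathcal Z$.

Let $g$ be analytic on $\mathcal Z$ with values in a Hilbert space. Since $\varphi(0)=0$,

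$$
\sum_{k=0}^mw_k[z^k]g=\sum_{j=0}^m\tau^j[\zeta^j](g\circ\varphi).
$$

Cauchy's estimate, $\varphi(\tau)=1$ and $\tau^m\le N^{-2}$ give

$$
\Bigl\|\sum_{k=0}^mw_k[z^k]g-g(1)\Bigr\|\le CN^{-2}\sup_{\mathcal Z}\|g\|. \tag{14}
$$

*Step 2: orthogonal decomposition.* Substitute $\hat P_\nu-Q_0=\xi_\nu+(P-Q_0)$ in (6) and collect the terms that contain exactly the $\xi_\nu$ with $\nu\in S$. For $|S|=k\le k'$ we have

$$
\frac{(m-k')!}{m!}\binom{m-k}{k'-k}=\frac{(m-k)!}{m!\,(k'-k)!}.
$$

It follows that

$$
\hat\Psi=\sum_S\binom m{|S|}^{-1}\frac1{|S|!}\sum_{k'=0}^mw_{k'}[z^{k'}]g_S,
\qquad g_S(z)=z^{|S|}\partial^{|S|}\Psi(Q_z)[\xi_\nu:\nu\in S]. \tag{15}
$$

Random variables that are multilinear in different sets of the independent, centered $\xi_\nu$ are orthogonal. Also $mM\sim N$, and (7) implies $mn/N\to0$. Using $\binom mk\ge(m/k)^k$, we obtain for $k_0\in\{1,2,3\}$

$$
\sum_{k=k_0}^m\binom mk^{-1}(C\delta)^{2k}\le\sum_{k=k_0}^m\Bigl(\frac{Ckn}N\Bigr)^k\le C\Bigl(\frac nN\Bigr)^{k_0}. \tag{16}
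$$

*Step 3: bounds on the terms.* For $|S|=k\ge1$, the product rule gives

$$
\partial^k\Psi(Q_z)[\xi_\nu:\nu\in S]=2\langle\mathcal A\beta(Q_z),\beta_S\rangle+\sum_{\emptyset\ne S'\subsetneq S}\langle\beta_{S'},\mathcal A\beta_{S\setminus S'}\rangle. \tag{17}
$$

For independent $X$ and $X'$, the assumptions on $\mathcal A$ imply

$$
\mathbb E|\langle X,\mathcal AX'\rangle|^2\le n^{-1}\|X\|_{\rm w}^2\,\mathbb E\|\mathcal AX'\|^2\le Cn_2n^{-2}\|X\|_{\rm w}^2\|X'\|_{\rm w}^2.
$$

By Lemma 3 and $\sum_{S'\subseteq S}|S'|!\,(k-|S'|)!=(k+1)!$, the two parts of (17) have root mean squares at most

$$
k!\,(C\delta)^k\frac{\|\mathcal A\beta(Q_z)\|}{\sqrt n}\qquad\text{and}\qquad k!\,(C\delta)^k\frac{\sqrt{n_2}}n, \tag{18}
$$

respectively.

Apply (14) to each $g_S$ in the space of square-integrable random variables, using $|z|\le2$ and $|\Psi(Q_z)|\le C$. By orthogonality, (16) and (18), replacing the inner sums in (15) by $g_S(1)$ costs at most $CN^{-4}$ in mean square.

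Now set $z=1$. The empty set contributes $\langle\beta^*,\mathcal A\beta^*\rangle$. The first parts of (17) contribute a total mean square of at most $C\|\mathcal A\beta^*\|^2/N$. The second parts with $k\ge3$ contribute at most $Cn_2n/N^3$.

By (12), $\beta_{\{\nu\}}$ is the average of $\phi(o)$ over group $\nu$. So the second parts with $k=2$ add up to $U$, and (16) and (18) give $\mathbb EU^2\le Cn_2/N^2$. ∎

### A.4. Proof of Theorem 1

We first show that $\Lambda$ can be computed in a nearly canonical representation.

**Lemma 4.** *Suppose that Assumptions 1 and 2 hold and $\Delta_r\to0$. Take a regular representation with item factors $\tilde b,\tilde b'$ and weights $\tilde W_j$, and put $\tilde h=\tilde b_1-\tilde b_1'$. If*

$$
|\operatorname{av}\{\tilde h\,(\tilde b^\top,\tilde b'^\top)\}|\le o(1)\|\tilde h\|, \tag{19}
$$

*then $\operatorname{av}(\tilde h^\top\tilde W\tilde h)=(1+o(1))\Lambda$. In particular, $\tilde h=0$ eventually under $H_r$.*

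*Proof.* Let $b,b'$ be canonical and put $h=b_1-b_1'$. Write $\tilde b_1=G_1b_1+G_2b_2$ and $\tilde b_1'=G_1'b_1'+G_2'b_2'$, with bounded coefficients. Then

$$
\tilde h=G_1h+v,\qquad v=(G_1-G_1')b_1'+G_2b_2-G_2'b_2'.
$$

The vector $w=(b_1',b_2,b_2')$ has covariance at least $cI$ by Assumption 2. Also $|\operatorname{av}(hw^\top)|\le C\sum_{l\le r}(1-\rho_l)\le C\|h\|^2$. Hence

$$
\|v\|\le C|\operatorname{av}(vw^\top)|\le o(1)\|\tilde h\|+C\|h\|^2 .
$$

Since $\|h\|\to0$, this gives $\|v\|\le o(1)\|h\|$.

Consequently $G_1-G_1'$, $G_2$ and $G_2'$ tend to zero, and regularity makes $G_1^{-1}$ bounded. As a linear function of the canonical item block, the contrast $\tilde h(j)$ has matrix $G_1B+o(1)$. By the transformation rule for Fisher information, $\tilde W_j^{-1}=G_1W_j^{-1}G_1^\top+o(1)$ uniformly in $j$. The claim follows. ∎

To prove the theorem, we may pass to subsequences. If $\Delta_r$ stays away from zero, then $\lambda_N\to\infty$, and screening rejects with probability tending to one by Lemma 1(a). We therefore assume $\Delta_r\to0$. When $\lambda_N$ is bounded, $\Delta_r=O(\sqrt{n_2}/N)=o(\varepsilon_N)$, so screening rejects with probability tending to zero. It remains to study the statistic (6), conditionally on a pilot satisfying Lemma 1.

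*The mean.* By (3) and $\Gamma\beta^*=\Gamma\beta^0$, the difference $b_1^*-b_1'^*$ is orthogonal to $v^0$. Every coordinate of $b^*$ and $b'^*$ is within $o(1)$ in $\|\cdot\|$ of the span of $v^0$, because $\beta^*-\beta^0\to0$ and $\|b_1^0-b_1'^0\|\to0$. Thus (19) holds for $\beta^*$. Lemmas 4 and 1(c) give

$$
\langle\beta^*,\mathcal A\beta^*\rangle=(1+o(1))\Lambda,\qquad\|\mathcal A\beta^*\|^2\le C\Lambda .
$$

Proposition 1 now yields

$$
Z=(1+o(1))\lambda_N+\frac{NU}{\sqrt{2rn_2}}+O_P\bigl(\lambda_N^{1/2}n_2^{-1/4}\bigr)+o_P(1). \tag{20}
$$

*The quadratic term.* We have $\|\delta_o[\dot\ell]\|_1\le C$. By (8), the item blocks of $\phi(o)$ are

$$
\phi(o)_{2,j}=n_2\,1\{i_2=j\}(D_j^*)^{-1}\dot\ell_2(o)+O(1),
$$

uniformly in $o$ and $j$. Therefore

$$
H(o,o')=n_2\sum_j1\{i_2=i_2'=j\}\,\dot\ell_2(o)^\top(D_j^*)^{-1}B^\top\hat W_jB(D_j^*)^{-1}\dot\ell_2(o')+O(1).
$$

Since $\mathbb E[1\{i_2=j\}\dot\ell_2\dot\ell_2^\top]=D_j^*/n_2$, the leading part has second moment

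$$
\sum_j\operatorname{tr}\bigl[\{\hat W_j(W_j^*)^{-1}\}^2\bigr]=(1+o(1))\,rn_2 .
$$

Hence $\mathbb EH^2\sim rn_2$.

We use Theorem 1 of Hall [12]. Let $H$ be a symmetric square-integrable kernel, possibly depending on $N$, with $\mathbb E[H(o,o')\mid o]=0$. Let $\bar H(o,o')=\mathbb E[H(o,o'')H(o',o'')\mid o,o']$. If

$$
\frac{\mathbb E\bar H^2+N^{-1}\mathbb EH^4}{(\mathbb EH^2)^2}\to0,
$$

then the sum of $H$ over all pairs from $N$ observations is asymptotically normal with mean zero and variance $N^2\mathbb EH^2/2$.

Our kernel is degenerate because $\mathbb E\phi(o)=0$. Both $|H|$ and $|\bar H|$ are at most $C(1+n_21\{i_2=i_2'\})$. So $\mathbb E\bar H^2\le Cn_2$ and $\mathbb EH^4\le Cn_2^3$, and the ratio is $O(1/n_2+n_2/N)\to0$.

Apply the theorem to the $mM\sim N$ grouped observations. Pairs within a group account for a fraction at most $1/m$ of the variance and can be removed. Thus $NU/\sqrt{2rn_2}$ converges to $\mathcal N(0,1)$. Together with (20), this proves the first claim. It also shows that the rejection probability tends to one if $\lambda_N\to\infty$, which completes the proof. ∎

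### A.5. Proof of Theorem 2

We use a random-sign prior, as in [13]. We then identify the likelihood ratio from its second moment, as in [14].

Work in a canonical representation of $P_0$, and fix $\lambda'>\lambda$. Put

$$
t^2=\frac{\lambda'}N\sqrt{\frac{2n_2}r},\qquad V_j=D_j^{-1}B^\top W_j^{1/2}.
$$

Then $V_j^\top D_jV_j=I_r$ and $BV_j=W_j^{-1/2}$. Let $\sigma_j$ be independent and uniform on $\{-1,1\}^r$. Define $P_\sigma$ by adding $tV_j\sigma_j$ to the block of item $j$, keeping $\pi$ and all other blocks fixed.

After recentering, the parameters have changed by $O(t)$ in $\|\cdot\|_\infty$. So $P_\sigma$ satisfies Assumptions 1 and 2 for large $N$, and has $\Delta_r\to0$.

Its contrast $\tilde h(j)$ is $tW_j^{-1/2}\sigma_j$ minus its average, which is $O_P(t/\sqrt{n_2})$. The left side of (19) is $O_P(t/\sqrt{n_2})+O(t^2)$. Lemma 4 gives $\Lambda=(1+o_P(1))rt^2$, and hence $\lambda_N\to\lambda'$ in prior probability. In particular, $P_\sigma\in\mathcal P_\lambda$ with prior probability tending to one.

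Let $\mathcal L$ be the likelihood ratio of the mixture of $P_\sigma^{\otimes N}$ to $P_0^{\otimes N}$. For an independent copy $\sigma'$ of $\sigma$, put

$$
\chi_j=\int_{i_2=j}\Bigl(\frac{dP_\sigma}{dP_0}-1\Bigr)\Bigl(\frac{dP_{\sigma'}}{dP_0}-1\Bigr)dP_0 .
$$

The $\chi_j$ are independent, so

$$
\mathbb E_0\mathcal L^2=\mathbb E\Bigl(1+\sum_j\chi_j\Bigr)^N\le\prod_j\mathbb E\exp(N\chi_j).
$$

On $\{i_2=j\}$ we have $dP_\sigma/dP_0-1=t\,\dot\ell_2^\top V_j\sigma_j+O(t^2)$, and the first term has prior mean zero. Therefore

$$
\chi_j=\frac{t^2\sigma_j^\top\sigma_j'+O(t^3)}{n_2},\qquad\mathbb E\chi_j=O(t^4/n_2).
$$

As $|N\chi_j|\le Cn_2^{-1/2}$, expansion of the exponential gives

$$
\log\mathbb E_0\mathcal L^2\le O(Nt^4)+(1+o(1))\frac{rN^2t^4}{2n_2}=\lambda'^2+o(1). \tag{21}
$$

Here we used $Nt^4=O(n_2/N)\to0$.

By Theorem 1, $Z$ converges to $\mathcal N(0,1)$ under $P_0$ and to $\mathcal N(\lambda',1)$ under the mixture. Let $g(x)=\exp(\lambda'x-\lambda'^2/2)$ and $g_K=\min(g,K)$, and let $Z_0$ be standard normal. Since $\mathbb Eg(Z_0)^2=\exp(\lambda'^2)$, expanding the square and using (21) gives

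$$
\limsup\mathbb E_0\{\mathcal L-g_K(Z)\}^2\le\mathbb E\{g(Z_0)-g_K(Z_0)\}^2.
$$

The right side tends to zero as $K\to\infty$.

For a test $\omega\in[0,1]$ and $a=g(q_\eta)$, we have

$$
\mathbb E_0[\omega\,g_K(Z)]\le a\,\mathbb E_0\omega+\mathbb E_0\{g_K(Z)-a\}_+ .
$$

Let $N\to\infty$ and then $K\to\infty$. The average power $\mathbb E_0[\omega\mathcal L]$ has limit superior at most

$$
a\eta+\mathbb E\{g(Z_0)-a\}_+=\Phi(\lambda'-q_\eta).
$$

The same bound holds for the infimum over $\mathcal P_\lambda$. Letting $\lambda'\downarrow\lambda$ proves the theorem. ∎

### A.6. Proof of Theorem 3

With $r=0$, Lemma 1(b) applies without Assumption 2. Each entry of $\operatorname{av}(bb'^\top)$ is a quadratic form covered by Proposition 1. Hence

$$
\hat K=K^*+O_P(N^{-1/2}),\qquad K^*=\operatorname{av}(b^*b'^{*\top}).
$$

The covariances of $b^*$ and $b'^*$ are $I+o(1)$, so $|K^*|^2=(1+o(1))\sum_l\rho_l^2$. Since $n_2/N\to0$, the first claim follows.

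For independent samples, the central limit theorem shows that $\sqrt{n_2}$ times the standardized sample cross-covariance converges to an $R\times R'$ matrix of independent standard normal entries. Its squared Frobenius norm is $n_2\sum_l\rho_l^2$. Applying the first claim conditionally on the factors proves the second. ∎
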